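# Shrinking the Stencil: A Short Proof of the Inducing Point Bound for Structured Kernel Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Kernel Interpolation (SKI) approximates a Gaussian process kernel from its values on a grid. Moreno, Xiao and Mei (2025) showed that, with cubic convolution in dimension $d$, on the order of $(n/\epsilon)^{d/3}$ grid points approximate an $n\times n$ Gram matrix to spectral norm error $\epsilon$. We give a short, self-contained proof of their theorem, with the same dependence on every parameter. Shrinking the interpolation stencil to a point, with its weights held fixed, deforms the SKI kernel into the true kernel. The first two derivatives of this deformation vanish at the true kernel, so integrating twice gives a cubic error. The proof needs no interpolation error theorem, no induction on dimension and no separate treatment of the two kernel arguments.

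## 1. Introduction

Exact Gaussian process (GP) regression on $n$ observations takes $O(n^3)$ time with standard linear algebra. SKI (Wilson & Nickisch, 2015) substitutes a matrix interpolated from $m$ inducing points on a regular grid. For a stationary kernel in fixed dimension, multiplying by this matrix costs $O(n+m\log m)$.

How large must $m$ be? The main theorem of Moreno et al. (2025, Section 4.2) says that on $[-D,D]^d$,

$$
m=\left(\frac n\epsilon\,(1+2c^d)\,K'\,(8c^{2d}D^3)\right)^{d/3}
$$

points suffice for spectral norm error $\epsilon$. Here $c$ bounds the absolute sum of the one-dimensional weights, and $K'$ depends only on the kernel and the interpolation scheme. Their proof passes through three successive interpolation error estimates. We replace all three by one calculation with a function of one real variable (Table 1).

| Step | Moreno et al. (2025) | This paper |
|---|---|---|
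| Fact about cubic convolution | Error theorem of Keys (1981), cited | Three identities, checked by adding four cubics |
| From one coordinate to $d$ | Induction over partial interpolants, then a geometric series | Not needed |
| From one kernel argument to two | A further estimate for nested interpolation | Not needed |
| Elementwise error | Combine the three estimates | Integrate one inequality twice |
| Spectral norm error | At most $n$ times the elementwise error | The same |

*Table 1. The steps of the two proofs.*

Our contribution is this proof. It also gives two small additions: 1) the count $m$ may include the grid points needed beyond the boundary of the domain, and 2) Lipschitz second derivatives suffice, so the Matérn-3/2 kernel is covered.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 discusses their scope. Appendices A and B contain the whole proof. Appendix C has two complements that the proof does not use.

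## 2. Related Work

Three lines of work are relevant. The first concerns the error of approximate Gram matrices. The closest paper is Moreno et al. (2025), to whom the theorem is due and whose proof is the only earlier one we know. We compare with their arXiv text of February 2025. Moreno, Mei and Walters (2023) had treated one-dimensional SKI by comparison with the Nyström approximation. The passage from elementwise to spectral error is standard; see, for example, Barnett et al. (2023, Eq. 7).

The second concerns tensor-product interpolation. The textbook method proves a univariate error bound and then telescopes over the coordinates (see Börm, 2010). Applied to all $2d$ coordinates of the kernel, it would shorten the proof of Moreno et al., but it would keep both the univariate bound and the partial interpolants. Our proof has neither.

The third supplies the ideas we use. Keys (1981) chose his weights to match a Taylor expansion through second order, so the identities in Lemma A.1 are his. That bounded, local weights which reproduce polynomials give high-order accuracy is a classical principle (Wendland, 2005, Chapter 3). Our elementwise bound is an instance of it in $\mathbb R^{2d}$, proved here from scratch. Rescaling a stencil is the usual way to find the order of a finite difference formula (see Davydov & Schaback, 2019). Hu et al. (2022) use a Taylor expansion to analyze Lagrange interpolation of a kernel in both arguments. We claim no new approximation principle, only a more direct route to the SKI theorem.

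## 3. Gram Matrices, Structured Kernel Interpolation and Cubic Convolution

### 3.1 Gram Matrices

Let $\mathbf x_1,\dots,\mathbf x_n\in[-D,D]^d$. Let $\mathcal X$ be a box, possibly all of $\mathbb R^d$, containing $[-D,D]^d$ and the inducing points. A kernel $k:\mathcal X\times\mathcal X\to\mathbb R$ has Gram matrix $\mathbf K_{ij}=k(\mathbf x_i,\mathbf x_j)$. We regard $k$ as a function of one point $\mathbf z=(\mathbf x,\mathbf x')\in\mathbb R^{2d}$.

**Assumption 3.1 (Smoothness).** The kernel is $C^2$, and for some $M>0$,

$$
|\partial_j\partial_l k(\mathbf z)-\partial_j\partial_l k(\mathbf z')|\le M\|\mathbf z-\mathbf z'\|_1
\qquad(1\le j,l\le 2d,\quad \mathbf z,\mathbf z'\in\mathcal X\times\mathcal X).
$$

This holds if $k$ is $C^3$ with third partial derivatives bounded by $M$, and hence for every $C^3$ kernel on a compact box. Moreno et al. leave smoothness out of their statement, but assume three continuous derivatives when they invoke Keys' theorem. Some such assumption is necessary (Appendix C.1). The error bounds below use neither stationarity nor positive definiteness.

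### 3.2 Structured Kernel Interpolation

Fix an integer $N\ge1$ and put $h=2D/N$. The inducing points form the grid

$$
\mathbf U=\{-D+ih: i=-1,0,\dots,N+1\}^d.
$$

The outer layer gives every point of the domain a complete stencil. Moreno et al. use the count $m=N^d$, while the full grid has $m=(N+3)^d$ points. Our results hold for either count, because $N+3\le4N$ gives in both cases

$$
h\le 8D/m^{1/d}. \tag{1}
$$

Given a univariate weight function $u$, the weight of $\mathbf g\in\mathbf U$ at $\mathbf x$ is $w_{\mathbf g}(\mathbf x)=\prod_{j=1}^d u((g_j-x_j)/h)$. The SKI kernel and its Gram matrix are

$$
\tilde k(\mathbf x,\mathbf x')=\sum_{\mathbf g,\mathbf g'\in\mathbf U}w_{\mathbf g}(\mathbf x)\,k(\mathbf g,\mathbf g')\,w_{\mathbf g'}(\mathbf x'),
\qquad \tilde{\mathbf K}_{ij}=\tilde k(\mathbf x_i,\mathbf x_j). \tag{2}
$$

### 3.3 Cubic Convolution

**Definition 3.2 (Keys, 1981).** The cubic convolution weight function is

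$$
u(v)=\begin{cases}
\frac32|v|^3-\frac52|v|^2+1, & |v|\le1,\\
-\frac12|v|^3+\frac52|v|^2-4|v|+2, & 1\le|v|\le2,\\
0,& |v|\ge2.
\end{cases}
$$

Write $x\in[-D,D]$ as $x=g+th$, where $[g,g+h]\subseteq[-D,D]$ is a grid cell and $t\in[0,1]$. Only four nodes can have nonzero weight at $x$. They are the points $x+hv$ with $v$ in the *stencil*

$$
V(x)=\{-1-t,\,-t,\,1-t,\,2-t\}\subset[-2,2],
$$

and $x+hv$ has weight $u(v)$. Moreno et al. call $g$ the closest grid point. This must be read as closest from below, as in Keys, or a node of nonzero weight would be lost.

**Definition 3.3.** Let $c$ be any constant with $\sum_{v\in V(x)}|u(v)|\le c$ for all $x$.

At $t=\frac12$ the weights are $\frac1{16}(-1,9,9,-1)$, so $c\ge\frac54$.

## 4. Error Bounds and the Number of Inducing Points

Section 4.1 bounds the error in terms of the grid spacing. Section 4.2 turns this into the theorem and its consequence for running time.

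### 4.1 Error of the SKI Kernel

#### 4.1.1 Elementwise

The first lemma contains all of the analysis. Its proof writes $\tilde k(\mathbf z)$ as a weighted sum of values $k(\mathbf z+h\mathbf v)$ and replaces $h$ by a variable $s$, leaving the weights unchanged. At $s=0$ the sum equals $k(\mathbf z)$ and its first two derivatives vanish.

**Lemma 4.1.** *Under Assumption 3.1, for all $\mathbf x,\mathbf x'\in[-D,D]^d$,*

$$
|k(\mathbf x,\mathbf x')-\tilde k(\mathbf x,\mathbf x')|\le\tfrac{32}{3}Md^3c^{2d}h^3.
$$

*Proof.* See Appendix B.1. ∎

#### 4.1.2 Spectral Norm

Passing to the Gram matrix costs a factor of $n$.

**Proposition 4.2.** *Under Assumption 3.1, $\|\mathbf K-\tilde{\mathbf K}\|_2\le\frac{32}{3}nMd^3c^{2d}h^3$.*

*Proof.* Every $n\times n$ matrix satisfies $\|\mathbf E\|_2\le\|\mathbf E\|_F\le n\max_{i,j}|\mathbf E_{ij}|$. Apply Lemma 4.1. ∎

### 4.2 Reaching a Given Error in Linear Time

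The theorem follows by substituting (1). The factor $1+2c^d$ in its statement absorbs our $d^3$, since

$$
A=\sup_{j\in\mathbb N}\frac{j^3}{1+2(5/4)^j}
$$

is a finite absolute constant.

**Theorem 4.3 (Moreno, Xiao and Mei).** *Let the data lie in $[-D,D]^d$, let Assumption 3.1 hold, and put $K'=\frac{2048}{3}AM$. For every $\epsilon>0$, every grid with*

$$
m\ge\left(\frac n\epsilon\,(1+2c^d)\,K'\,(8c^{2d}D^3)\right)^{d/3} \tag{3}
$$

*satisfies $\|\mathbf K-\tilde{\mathbf K}\|_2\le\epsilon$.*

*Proof.* See Appendix B.2. ∎

The constant $K'$ is an absolute multiple of the kernel's smoothness constant. It has no other dependence on $d$ or $D$, and none on $n$, $m$, $\epsilon$ or the data. The spacing $h$ need not be small.

The linear-time guarantee now follows as in the original paper.

**Corollary 4.4.** *Fix $d$, $D$, $C>0$ and a stationary kernel satisfying Assumption 3.1. If $\epsilon\ge Cn^{1-3/d}(\log n)^{3/d}$, then the coarsest grid satisfying (3) gives error at most $\epsilon$ and matrix-vector products in time $O(n)$.*

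*Proof.* That grid has $m=O(1+(n/\epsilon)^{d/3})=O(n/\log n)$, so $n+m\log m=O(n)$. ∎

A fixed $\epsilon$ meets this condition for all large $n$ exactly when $d<3$. This agrees with the proceedings version of Moreno et al.; the February 2025 text has $d\le3$.

## 5. Discussion

The proof uses only that the weights are bounded, have offsets in $[-2,2]$, sum to one, and have vanishing first and second moments. These properties pass directly to products of weights. That is why all coordinates of both kernel arguments can be handled at once.

We have not optimized $K'$, and our value is too large to guide the choice of a grid in practice. Lemma 4.1 also uses mixed derivatives and carries a factor $d^3$. Neither affects the theorem for $C^3$ kernels, and Appendix C.2 removes both at the price of a telescoping sum. We do not revisit the results of Moreno et al. on hyperparameter estimation and posterior inference.

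## 6. Broader Impact

This paper changes no algorithm. A shorter proof with explicit hypotheses may help users check whether the SKI guarantee applies to their kernel.

## Appendix A. An Auxiliary Result

**Lemma A.1.** *For every $x\in[-D,D]$,*

$$
\sum_{v\in V(x)}u(v)=1,\qquad \sum_{v\in V(x)}u(v)\,v=0,\qquad \sum_{v\in V(x)}u(v)\,v^2=0.
$$

*Proof.* Put $p_a=u(a-t)$ for $a=-1,0,1,2$. Definition 3.2 gives

$$
\begin{aligned}
2p_{-1}&=-t^3+2t^2-t, & 2p_0&=3t^3-5t^2+2,\\
2p_1&=-3t^3+4t^2+t, & 2p_2&=t^3-t^2.
\end{aligned}
$$

Adding, we get $\sum p_a=1$, $\sum ap_a=t$ and $\sum a^2p_a=t^2$. Hence $\sum(a-t)p_a=0$ and $\sum(a-t)^2p_a=t^2-2t^2+t^2=0$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4.1

Fix $\mathbf z=(\mathbf x,\mathbf x')$. Let $\mathbf v$ range over $V(z_1)\times\dots\times V(z_{2d})$, and put $\omega(\mathbf v)=\prod_{j=1}^{2d}u(v_j)$. Sums over $\mathbf v$ of the following products factor by coordinate, so Lemma A.1 and Definition 3.3 give, for all $j$ and $l$,

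$$
\sum_{\mathbf v}\omega(\mathbf v)=1,\qquad
\sum_{\mathbf v}\omega(\mathbf v)v_j=\sum_{\mathbf v}\omega(\mathbf v)v_jv_l=0,\qquad
\sum_{\mathbf v}|\omega(\mathbf v)|\le c^{2d}. \tag{4}
$$

In the two middle sums, the $j$th factor is a first or second moment and therefore zero.

Define

$$
\varphi(s)=\sum_{\mathbf v}\omega(\mathbf v)\,k(\mathbf z+s\mathbf v),\qquad 0\le s\le h.
$$

The arguments of $k$ lie in $\mathcal X\times\mathcal X$ by convexity. We have $\varphi(h)=\tilde k(\mathbf z)$ by (2) and $\varphi(0)=k(\mathbf z)$ by (4). The derivatives are

$$
\varphi'(s)=\sum_j\sum_{\mathbf v}\omega(\mathbf v)v_j\,\partial_jk(\mathbf z+s\mathbf v),\qquad
\varphi''(s)=\sum_{j,l}\sum_{\mathbf v}\omega(\mathbf v)v_jv_l\,\partial_j\partial_lk(\mathbf z+s\mathbf v).
$$

At $s=0$ the derivatives of $k$ do not depend on $\mathbf v$, so (4) gives $\varphi'(0)=\varphi''(0)=0$. Since $\|\mathbf v\|_1\le4d$, Assumption 3.1 gives

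$$
|\varphi''(s)|=|\varphi''(s)-\varphi''(0)|\le Ms\sum_{\mathbf v}|\omega(\mathbf v)|\,\|\mathbf v\|_1^3\le M(4d)^3c^{2d}s.
$$

Integrating twice, $|\varphi(h)-\varphi(0)|\le M(4d)^3c^{2d}h^3/6$. ∎

### B.2 Proof of Theorem 4.3

In Proposition 4.2, substitute $d^3\le A(1+2c^d)$ and, from (1), $h^3\le64\cdot8D^3/m^{3/d}$. This gives

$$
\|\mathbf K-\tilde{\mathbf K}\|_2\le\frac{n\,(1+2c^d)\,K'\,(8c^{2d}D^3)}{m^{3/d}},
$$

which is at most $\epsilon$ by (3). ∎

## Appendix C. Complements

### C.1 The Smoothness Assumption

The theorem fails for general continuous kernels. Take $n=d=1$ and $k(x,x')=e^{-|x-x'|}$, with the data point $x$ at a cell midpoint. The weights are $(p_a)=\frac1{16}(-1,9,9,-1)$, so

$$
k(x,x)-\tilde k(x,x)=h\sum_{a,b}p_ap_b|a-b|+O(h^2)=\tfrac{15}{64}h+O(h^2).
$$

The conclusion of Theorem 4.3 would force this to be $O(h^3)$.

The Matérn-3/2 kernel is not $C^3$, but it does satisfy Assumption 3.1. Up to scaling it is $(1+r)e^{-r}$, where $\mathbf y=\mathbf x-\mathbf x'$ and $r=\|\mathbf y\|_2$. Its Hessian in $\mathbf y$ is $e^{-r}(\mathbf y\mathbf y^\top/r-\mathbf I)$. This extends continuously to the origin and has bounded derivatives elsewhere, so it is Lipschitz.

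### C.2 A Bound Without Mixed Derivatives

Shrinking the stencil one coordinate at a time combines our argument with the textbook telescoping sum. This recovers the intermediate $O(c^{2d}h^3)$ elementwise bound of Moreno et al., and it needs smoothness only along the coordinate axes.

**Proposition C.1.** *In place of Assumption 3.1, suppose that for each $j$ the derivative $\partial_j^2k$ exists and is $M$-Lipschitz in $z_j$. Then $|k-\tilde k|\le\frac{20}{3}Mc^{2d}h^3$ on $[-D,D]^{2d}$. Consequently Theorem 4.3 holds with $K'=\frac{1280}{3}M$, even with the factor $1+2c^d$ deleted.*

*Proof.* For $1\le j\le2d$, with each $v_i$ ranging over $V(z_i)$, put

$$
\varphi_j(s)=\sum_{v_1,\dots,v_j}u(v_1)\cdots u(v_j)\,
k(z_1+hv_1,\dots,z_{j-1}+hv_{j-1},\,z_j+sv_j,\,z_{j+1},\dots,z_{2d}).
$$

Lemma A.1 gives $\varphi_1(0)=k(\mathbf z)$, $\varphi_{j+1}(0)=\varphi_j(h)$ for $j<2d$, and $\varphi_j'(0)=\varphi_j''(0)=0$. Also $\varphi_{2d}(h)=\tilde k(\mathbf z)$ by (2).

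Since $|v_j|\le2$, we have $|\varphi_j''(s)|\le8Mc^js$, and so $|\varphi_j(h)-\varphi_j(0)|\le\frac43Mc^jh^3$. Sum over $j$, using $\sum_{j=1}^{2d}c^j\le c^{2d}/(1-1/c)\le5c^{2d}$, to obtain the elementwise bound. Multiplying by $n$ and substituting (1) gives the last assertion. ∎
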